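# White Noise Equivalence for Nonparametric Multiple Regression with Non-compactly Supported Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Le Cam distance between regression with an i.i.d. design on $\mathbb R^p$ and the white noise model weighted by the design distribution. The noise is Gaussian, its variance and the design distribution are known, and the regression function lies in a Hölder ball of order $s$. We prove a lower bound that holds for every design and rules out asymptotic equivalence unless the design has exponential moments of all orders. We then consider densities comparable to $\mathrm e^{-V}$, where $|\nabla V|$ tends to infinity and $\nabla V$ has locally stable length and direction. For these densities and $s>p/2$, we determine the distance up to constant factors. In particular, for a non-degenerate Gaussian design, equivalence holds if and only if $s>\max(p/2,\,p-1)$, and the distance is then of order $(\log n)^{-(s-p+1)/2}$. The threshold $p/2$ of the compact theory is thus incorrect for Gaussian designs as soon as $p\ge3$.

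**Keywords** nonparametric regression · random design · non-compact domain · Le Cam distance · Hungarian construction

## 1 Introduction

Suppose that we observe $n$ pairs satisfying:

$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $X_i$ are i.i.d. with distribution $\mu$ on $\mathbb R^p$, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. Both $\mu$ and $\sigma$ are known, and $b$ belongs to a Hölder ball of order $s$ on the whole space. The usual idealization of (1) is the white noise model, in which one observes:

$$Z_j=\langle b,\varphi_j\rangle_\mu+\frac{\sigma}{\sqrt n}\,\zeta_j,\qquad j\ge1,\tag{2}$$

with $(\varphi_j)$ an orthonormal basis of $\mathrm L^2(\mu)$ and the $\zeta_j$ i.i.d. standard normal. We ask how far (1) is from (2) as a statistical experiment when $\mu$ is not compactly supported.

The question comes from the work of Comte and Genon-Catalot (2020) and Dussap (2023) on projection estimators over non-compact domains. In (2), a projection estimator of dimension $D$ has variance $\sigma^2D/n$, whatever the space. In (1), the empirical norm can be far from the $\mu$-norm, because the design density is not bounded from below. These authors therefore select among the spaces whose inverse Gram matrix is not too large. One would like to know whether the discrepancy between the two norms is a difficulty for least squares only, or whether it changes the experiment itself.

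The equivalence of regression and white noise was proved by Brown and Low (1996), and by Brown et al (2002) for a univariate random design under sharp smoothness conditions. Reiß (2008) obtained it for the uniform random design on $[0,1]^p$ and periodic Sobolev balls of order $s>p/2$. Failure at the critical smoothness goes back to Brown and Zhang (1998). Other results concern functional linear regression (Meister 2011), spheres (Kroll 2025) and additive models (Jirak et al 2026). When $p=1$, a quantile transform makes the design uniform, but it also changes the smoothness class. The works closest in spirit to ours are those of Ray and Schmidt-Hieber (2018, 2019), who show that small densities on a compact interval destroy the equivalence of density estimation and white noise. To our knowledge, the threshold for a Hölder ball on $\mathbb R^p$ was not known, even for a Gaussian design.

Our results are the following.

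1. For every $\mu$, we bound the distance from below by a functional of the local spacing of the design (Theorem 1). Equivalence fails for every $s$ unless $\mu$ has all exponential moments (Corollary 1).
2. If $s>p/2$ and the density is comparable to $\mathrm e^{-V}$, with $V$ satisfying Assumption A of Section 4, the squared distance is of exact order (Theorem 2):
$$1\wedge\int_{\{\log n\le V\le\log n+1\}}|\nabla V(x)|^{p-2s}\,\mathrm dx .$$
For a non-degenerate Gaussian design, the threshold is $\max(p/2,p-1)$, and the distance tends to its maximal value when $p/2<s<p-1$ (Corollary 2).
3. Under the same assumptions, the obstruction is carried by few observations. For any $\eta>0$, all but about $n^\eta$ of them can be replaced by white noise, with a polynomially small error (Theorem 3).

The exponent $p-1$ has a simple explanation. A standard Gaussian sample ends near a sphere of radius $R\approx\sqrt{2\log n}$, where the spacing between points is about $1/R$. This outer layer contains about $R^{2(p-1)}$ points, and each of them can carry a perturbation of height $R^{-s}$. The total energy $R^{2(p-1-s)}$ of these perturbations vanishes only if $s>p-1$.

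Our lower bound uses a sign-guessing problem, as Brown and Zhang (1998) do. Our upper bound separates low and high frequencies, as in Brown et al (2002) and Reiß (2008). It then couples likelihood processes, as in Nussbaum (1996) and Grama and Nussbaum (2002), through a dyadic scheme in the style of Komlós et al (1975). Two ingredients give the exact order. The first is a tree of cells that follows the decay of the density. The second is a conditional coupling whose error on a cell *tends to zero* with the number of observations in the cell, where a bounded error would lose a logarithmic factor.

**Outline of the paper** Section 2 introduces the experiments. Section 3 contains the lower bound, and Section 4 the matching upper bound. Section 5 treats examples and Section 6 discusses the scope of the results. Section 7 contains the proofs, and the appendices state the standard tools that we use.

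**Notations**

- $|\cdot|$ is the Euclidean norm (Hilbert–Schmidt for matrices), and $B(x,r)$ is the open ball.
- $\mu_Q:=\mu(\cdot\,|\,Q)$, and $\|\cdot\|_{Q,q}$ is the norm of $\mathrm L^q(\mu_Q)$. For a random vector, $\|\xi\|_q:=(\mathbb E|\xi|^q)^{1/q}$.
- $c$ and $C$ are positive constants that may change from line to line. They never depend on the sample size or on $b$. We write $x\asymp y$ if $cy\le x\le Cy$.

## 2 Statistical experiments

Let $s,L>0$ and $k:=\lceil s\rceil-1$. The Hölder ball $\mathcal F$ consists of the functions whose partial derivatives of order at most $k$ are bounded by $L$ on $\mathbb R^p$, and whose derivatives of order $k$ satisfy $|\partial^\alpha b(x)-\partial^\alpha b(y)|\le L|x-y|^{s-k}$. Dividing the responses by $\sigma$, we assume from now on that $\sigma=1$.

All experiments are indexed by $b\in\mathcal F$. For $\mathscr E=(P_b)$ and $\mathscr E'=(P'_b)$, the deficiency and the Le Cam distance are:

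$$\delta(\mathscr E,\mathscr E'):=\inf_K\sup_{b\in\mathcal F}\mathrm{TV}(KP_b,P_b'),\qquad\Delta(\mathscr E,\mathscr E'):=\delta(\mathscr E,\mathscr E')\vee\delta(\mathscr E',\mathscr E),$$

where $K$ ranges over Markov kernels and $\mathrm{TV}$ takes values in $[0,1]$.

We denote the experiment (1) by $\mathscr R_n$. For a real $t>0$, let $\mathscr W_t$ be the experiment (2) with $t$ in place of $n$. Up to exact equivalence, it does not depend on the basis. Our object of study is:

$$\Delta_n:=\Delta(\mathscr R_n,\mathscr W_n).$$

Let $\mathscr P_t$ be the experiment (1) with a Poisson sample size of mean $t$. For $U\subset\mathbb R^p$, the experiment $\mathscr P^U_t$ retains the observations with $X_i\in U$, and $\mathscr W_t^U$ retains the coordinates on a basis of $\mathrm L^2(U,\mu)$. Both factorize into independent experiments over any finite partition of $U$. We also use the mixed experiment:

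$$\mathscr M_t^U:=\mathscr W_t^U\otimes\mathscr P_t^{U^c}.$$

## 3 Lower bound on the distance

We measure the spacing of the design near $x$ by:

$$r_n(x):=\sup\big\{r\in[0,1]:\ n\mu(B(x,r))\le\tfrac12\big\},\qquad\Gamma_n^2:=n\int r_n^{2s}\,\mathrm d\mu .$$

**Theorem 1** *There exist $c,C>0$, depending only on $p$, $s$ and $L$, such that for every distribution $\mu$ and every $n\ge1$:*

$$\delta(\mathscr R_n,\mathscr W_n)\ge c\,(1\wedge\Gamma_n)\qquad\text{and}\qquad\delta(\mathscr R_n,\mathscr W_n)\ge1-\frac{C}{\Gamma_n^{2}}.$$

If $\mu$ has a bounded density, then $r_n\ge cn^{-1/p}$ and $\Gamma_n^2\ge cn^{1-2s/p}$. This gives back the necessity of $s>p/2$. On a non-compact domain, the tails give a second condition.

**Corollary 1** *If $\Delta_n\to0$ for some $s,L>0$, then $\int\mathrm e^{\theta|x|}\,\mathrm d\mu(x)<\infty$ for every $\theta>0$.*

*Remark 1* Theorem 1 and its proof remain valid for independent $X_i$ with different distributions, $\mu$ being their average, as in Dussap (2023).

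*Remark 2* Placing the points by hand does not help. Any regression experiment with a deterministic design, of any size, and with $\mathcal N(0,1)$ noise is at distance at least $c(1\wedge\Gamma_n)$ from $\mathscr W_n$.

## 4 Exact order of the distance

We start with a general upper bound. A *tree* is a family of measurable sets of positive $\mu$-measure, called cells, built as follows: finitely many roots partition $\mathbb R^p$, and each cell is partitioned into at least two children. Let $\mathrm{Pol}$ be the space of polynomials of degree at most $k$.

**Definition 1** A tree is *$\kappa$-regular with amplitudes $(a_Q)$* if every cell $Q$ satisfies:

- (T1) $\mu(Q')\ge\mu(Q)/\kappa$ for each child $Q'$ of $Q$;
- (T2) $\|P\|_{Q,16}\le\kappa\|P\|_{Q,2}<\infty$ for all $P\in\mathrm{Pol}$;
- (T3) $\inf_{P\in\mathrm{Pol}}\|b-P\|_{Q,6}\le a_Q$ for all $b\in\mathcal F$.

Given $t>0$, we write $N_Q:=t\mu(Q)$. A *$t$-partition* of a set $U$ is a finite partition $\mathscr B$ of $U$ into cells satisfying $N_Qa_Q^2\le1$. Its cost is:

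$$\Sigma_t(\mathscr B):=\sum_{Q\in\mathscr B}\Bigg(\frac1{N_Q}+\sum_{\substack{K\subset Q\text{ cell}\\ N_K\ge1}}\frac{a_K^2}{N_K^{1/10}}\Bigg).\tag{3}$$

**Proposition 1** *Consider a $\kappa$-regular tree, let $n\ge8$ and set $t_\pm:=n\pm n^{2/3}$. If $U$ has a $t_-$-partition and a $t_+$-partition with costs at most $\Sigma$, then:*

$$\Delta(\mathscr R_n,\mathscr M_n^U)^2\le C\big(\Sigma+n^{-1/6}+n^{1/3}\mu(U^c)\big),$$

*where $C$ depends only on $\kappa$, $p$ and $s$.*

We apply this bound to the following designs.

**Assumption A** The distribution $\mu$ has a density $f\asymp\mathrm e^{-V}$ on $\mathbb R^p$, with $V$ locally Lipschitz. There are constants $r_0,\kappa_0>0$ and a measurable function $\lambda$, tending to $+\infty$ at infinity, with the following property. For every $x$ outside a compact set, there is a unit vector $\mathbf u(x)$ such that:

$$\lambda(x)\le\langle\nabla V(y),\mathbf u(x)\rangle\le|\nabla V(y)|\le\kappa_0\lambda(x)\qquad\text{for a.e. }y\in B(x,r_0).$$

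*Remark 3* The condition on $V$ holds if $V$ is of class $\mathcal C^2$, $|\nabla V|\to\infty$ and $|\nabla^2V|\le C(1+|\nabla V|)$. Indeed, for small $r_0$ and large $|x|$, Grönwall's lemma gives $|\nabla V(y)-\nabla V(x)|\le|\nabla V(x)|/2$ on $B(x,r_0)$. Neither convexity nor a product structure is required.

Under Assumption A, we define for large $n$:

$$J_n:=\int_{\{\log n\le V\le\log n+1\}}|\nabla V(x)|^{p-2s}\,\mathrm dx .$$

**Theorem 2** *Let Assumption A hold. If $s>p/2$, there exist $c,C>0$, depending on $\mu$, $V$, $s$ and $L$, such that for all large $n$:*

$$c\,(1\wedge J_n)\le\Delta_n^2\le C\,(1\wedge J_n),$$

*and $\Delta_n\to1$ if $J_n\to\infty$. For any $s>0$, the following statements are equivalent: (i) $\Delta_n\to0$; (ii) $\Gamma_n\to0$; (iii) $s>p/2$ and $J_n\to0$.*

*Remark 4* Lemma 6 shows that $J_n=n^{o(1)}$. Under Assumption A, the distance is therefore never polynomially small.

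The next result gives an approximation of $\mathscr R_n$ that is valid whether or not $J_n$ tends to $0$.

**Theorem 3** *Let Assumption A hold and let $s>p/2$. For every $\eta>0$, there exist $c>0$ and deterministic bounded sets $U_n$ such that for all large $n$:*

$$n\mu(U_n^c)\le n^\eta\qquad\text{and}\qquad\Delta(\mathscr R_n,\mathscr M_n^{U_n})\le n^{-c}.$$

## 5 Examples

**Designs with tail index $\gamma>1$** Assume that $f\asymp\mathrm e^{-V}$, where $V$ is locally Lipschitz and satisfies, for a.e. $x$ outside a compact set:

$$|\nabla V(x)|\le C|x|^{\gamma-1},\qquad\langle\nabla V(x),x\rangle\ge c|x|^\gamma.\tag{4}$$

This covers $V=\|\cdot\|^\gamma$ for any norm. With $\gamma=2$, it covers the non-degenerate Gaussian distributions and their finite mixtures, for which we take $V$ to be the minimum of the quadratic potentials.

**Corollary 2** *Assume (4) with $\gamma>1$, and let $s_\gamma:=\frac{\gamma(p-1)}{2(\gamma-1)}$. Then $\Delta_n\to0$ if and only if $s>\max(p/2,s_\gamma)$, and in that case:*

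$$\Delta_n\asymp(\log n)^{-(1-1/\gamma)(s-s_\gamma)}.$$

*If $s<\max(p/2,s_\gamma)$, then $\Delta_n\to1$. For a non-degenerate Gaussian design, $s_\gamma=p-1$.*

**Heavier tails** By Corollary 1, equivalence fails for every $s$ as soon as one coordinate of the design has a Laplace, logistic, Gamma or Student distribution. The simulations of Dussap (2023) use Gaussian and Laplace designs with $p\le2$. The former are equivalent to white noise exactly when $s>p/2$, and the latter never are.

## 6 Concluding remark

On a non-compact domain, the discrepancy between the empirical norm and the $\mu$-norm can affect the experiment itself. Under Assumption A and for $s>p/2$, we have determined the size of this effect, and shown that it disappears when the extreme observations are set aside.

The results have limits. The noise is Gaussian, and the kernels depend on $\mu$ and $\sigma$. The condition $\Gamma_n\to0$ is necessary for every design, but we have proved it sufficient only under Assumption A. Finally, non-equivalence means that some bounded decision problems have different risks in the two models. It does not imply that the minimax rates in $\mu$-norm differ.

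## 7 Proofs

### 7.1 Proofs of Section 3

**Lemma 1** *Let $\psi_1,\dots,\psi_M$ be functions bounded by $1$ that vanish outside disjoint sets $E_1,\dots,E_M$ with $n\mu(E_j)\le1/2$. Assume that $\sum_j\omega_j\psi_j\in\mathcal F$ for all $\omega\in[-1,1]^M$. Set $\tau_j^2:=n\|\psi_j\|_\mu^2$ and $\tau^2:=\sum_j\tau_j^2>0$. Then $\delta(\mathscr R_n,\mathscr W_n)$ is at least $c(1\wedge\tau)$ and at least $1-C/\tau^2$, with numerical constants.*

*Proof* Draw $\omega$ uniformly in $\{-1,1\}^M$. In both experiments, the likelihood is proportional to $\prod_j\mathrm e^{\omega_jT_j}$, where the $T_j$ are independent $\mathcal N(\omega_j\rho_j,\rho_j)$ variables given $\omega$ and the design. Here $\rho_j=\sum_i\psi_j(X_i)^2$ in $\mathscr R_n$, and $\rho_j=\tau_j^2\le1/2$ in $\mathscr W_n$. Under the posterior, the $\omega_j$ are independent with means $m_j:=\tanh T_j$. With $\Phi$ the standard normal distribution function, we have:

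$$\mathbb E\big[|m_j|\,\big|\,\rho_j\big]=2\Phi(\sqrt{\rho_j})-1,\qquad\mathbb E[m_j^2\,|\,\rho_j]\le1\wedge(\rho_j+\rho_j^2)\le2\rho_j .$$

In $\mathscr R_n$, $\mathbb E\rho_j=\tau_j^2$ and $\mathbb P[\rho_j>0]\le1/2$, so $\mathbb E\sqrt{\rho_j}\le\tau_j/\sqrt2$. Since $x-x^3/6\le\sqrt{\pi/2}\,(2\Phi(x)-1)\le x$ for $x\ge0$, we get:

$$\mathbb E_{\mathscr W}|m_j|-\mathbb E_{\mathscr R}|m_j|\ge\sqrt{\frac2\pi}\Big(\frac{11}{12}-\frac1{\sqrt2}\Big)\tau_j\ge\frac{\tau_j}7.\tag{5}$$

We consider decisions $d\in\{-1,1\}^M$. If a gain function takes values in an interval of length $A$, the optimal Bayes gain in $\mathscr W_n$ exceeds that in $\mathscr R_n$ by at most $A\,\delta(\mathscr R_n,\mathscr W_n)$.

For the first bound, we may multiply all the $\psi_j$ by a common factor and assume that $\tau\le1/200$. Let $\alpha_j:=\tau_j/\tau$ and take the gain $\operatorname{Im}\prod_j(1+\mathrm i\alpha_jd_j\omega_j)$, whose modulus is at most $\sqrt{\mathrm e}$. Its posterior mean is obtained by replacing $\omega_j$ with $m_j$. With $x:=\sum_j\alpha_j|m_j|$, we have:

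$$\Big|\operatorname{Im}\prod_j(1+\mathrm i\alpha_jd_jm_j)-\sum_j\alpha_jd_jm_j\Big|\le(\sinh x-x)\wedge(\sqrt{\mathrm e}+x)\le3x^2 .$$

Moreover, $\mathbb Ex^2\le\sum_j\mathbb Em_j^2\le2\tau^2$. In each experiment, the optimal gain is thus within $6\tau^2$ of $\mathbb Ex$. By (5), the optimal gain in $\mathscr W_n$ exceeds that in $\mathscr R_n$ by at least $\tau/7-12\tau^2\ge\tau/13$.

For the second bound, let $G:=\sum_j\tau_jd_j\omega_j$ and $G_*:=\sum_j\tau_j|m_j|$. Given the data and the decision, $G$ has variance at most $\tau^2$ and mean at most $G_*$, with equality of the means for $d_j=\operatorname{sign}m_j$. Given the design, $G_*$ has variance at most $\tau^2$. In $\mathscr R_n$, deleting $X_i$ changes the conditional mean $\sum_j\tau_j(2\Phi(\sqrt{\rho_j})-1)$ by at most $\sum_j\tau_j\mathbf 1_{E_j}(X_i)$. By the Efron–Stein inequality, this conditional mean has variance at most $\tau^2$.

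By (5), the expectations of $G_*$ in the two experiments differ by at least $\tau^2/7$. Take as gain the indicator that $G$ exceeds their midpoint. By Chebyshev's inequality, the optimal gain is at least $1-C/\tau^2$ in $\mathscr W_n$ and at most $C/\tau^2$ in $\mathscr R_n$. □

*Proof (Theorem 1)* We may assume that $\Gamma_n>0$. The function $r_n$ is $1$-Lipschitz and satisfies $n\mu(B(x,r_n(x)))\le1/2$. By Vitali's covering lemma, there are points $x_j$, with radii $\ell_j:=r_n(x_j)>0$, such that the balls $B(x_j,\ell_j/20)$ are disjoint and the balls $B(x_j,\ell_j/4)$ cover $\{r_n>0\}$.

If two of the balls $E_j:=B(x_j,\ell_j/2)$ meet, the ratio of their radii is at most $3$. Comparing volumes, each $E_j$ meets at most $C(p)$ others, so the family splits into $C(p)+1$ families of disjoint balls. Since $r_n\le5\ell_j/4$ on $B(x_j,\ell_j/4)$, we can select finitely many disjoint $E_j$ such that:

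$$\sum_j\ell_j^{2s}\,n\mu\big(B(x_j,\ell_j/4)\big)\ge c\,\Gamma_n^2.\tag{6}$$

Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Set $\psi_j:=c_1\ell_j^s\,\psi((\cdot-x_j)/\ell_j)$. As $\ell_j\le1$, each $\psi_j$ has Hölder norm at most $Cc_1$. The supports are disjoint, so Lemma 1 applies for $c_1$ small enough, and $\tau^2\ge c\Gamma_n^2$ by (6). □

*Proof (Corollary 1)* By Theorem 1, $\Gamma_n\to0$. Let $x$ be such that $m:=\mu(B(x,1))\in(0,1/4]$, and take $n:=\lfloor1/(2m)\rfloor$. Then $r_n\ge1/2$ on $B(x,1/2)$, so that:

$$\mu(B(x,1/2))\le4^{s+1}\,\Gamma_n^2\,\mu(B(x,1)).$$

As $|x|\to\infty$, we have $m\to0$ and $n\to\infty$. Let $\phi(R):=\sup_{|x|\ge R}\mu(B(x,1/2))$. Covering $B(x,1)$ by boundedly many balls of radius $1/2$ with centers in $B(x,1)$ gives $\phi(R+1)\le o(1)\,\phi(R)$. Hence $\phi$ decreases faster than any exponential, and so does $\mu(R\le|x|<R+1)\le CR^{p-1}\phi(R)$. □

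*Proof (Remark 2)* Split the indices in (6) into two groups, according to whether $B(x_j,3\ell_j/8)$ contains a design point. One group carries at least half of the sum. Let $b$ be the sum of the $\psi_j$ over this group, with $\psi$ chosen as follows.

If the group is that of the empty balls, take $\psi$ supported in $B(0,3/8)$. Then $b$ vanishes on the design, while $n\|b\|_\mu^2\ge c\Gamma_n^2$. Otherwise, take $\psi=1$ on $B(0,3/8)$. Then the sum of $b^2$ over the design is at least $\sum_jc_1^2\ell_j^{2s}$, which is at least $2n\|b\|_\mu^2$ and at least $c\Gamma_n^2$.In both cases, testing $0$ against $b$ gives two Gaussian shift problems. The larger separation is at least $c\Gamma_n$ and at least $\sqrt2$ times the smaller one. After shrinking $b$ so that the larger separation is at most $1$, the testing risks differ by at least $c(1\wedge\Gamma_n)$. □

### 7.2 Proof of Proposition 1

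In this subsection, constants depend only on $\kappa$, $p$ and $s$ unless stated otherwise. We use the Hellinger version $\Delta_H$ of the Le Cam distance, recalled in Appendix A.

The first lemma is the conditional coupling. Its gain comes from the symmetry of the noise. That a vanishing third moment speeds up the entropic central limit theorem is known (Bobkov et al 2013); here a direct computation suffices.

**Lemma 2** *Let $\nu$ be a probability measure, and let $\boldsymbol\varphi=(\boldsymbol\varphi',\boldsymbol\varphi'')$ be a vector of $D$ orthonormal functions in $\mathrm L^2(\nu)$ with $\int|\boldsymbol\varphi|^{16}\mathrm d\nu\le\kappa_1$. Let $\mathbf S=(\mathbf S',\mathbf S''):=\sum_i\varepsilon_i\boldsymbol\varphi(X_i)$, where the sum runs over a Poisson number, of mean $N\ge1$, of independent pairs with law $\nu\otimes\mathcal N(0,1)$. Then $\mathbf S$ can be coupled with a vector $\boldsymbol\xi\sim\mathcal N(0,N\mathbf I)$, independent of $\mathbf S'$, such that:*

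$$\|\mathbf S''-\boldsymbol\xi\|_3\le C(D,\kappa_1)\,N^{-1/18}.$$

*Proof* Write the empirical Gram matrix as $N^{-1}\sum_i\boldsymbol\varphi(X_i)\boldsymbol\varphi(X_i)^\top=\mathbf I+\mathbf E$. The matrix $\mathbf E$ is centered, and (B1) gives:

$$\|\mathbf E\|_8\le CN^{-1/2}.\tag{7}$$

Thus the event $\Omega:=\{|\mathbf E|\le1/2\}$ satisfies $\mathbb P[\Omega^c]\le CN^{-4}$. Let $\mathbf E_0:=\mathbf E\mathbf 1_\Omega$. For an independent standard normal vector $\boldsymbol\zeta$, set $\mathbf T:=(\mathbf I+\mathbf E)^{1/2}\boldsymbol\zeta$ and $\mathbf T_0:=(\mathbf I+\mathbf E_0)^{1/2}\boldsymbol\zeta$. Then $\mathbf T$ has the law of $\mathbf S/\sqrt N$, and $\mathbf T=\mathbf T_0$ on $\Omega$.

Let $\chi^2$ be the chi-square divergence of the law of $\mathbf T_0$ from $\mathcal N(0,\mathbf I)$, and let $\mathbf E_1$ be an independent copy of $\mathbf E_0$. A Gaussian integration followed by a Taylor expansion gives:

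$$\chi^2=\mathbb E\big[\det(\mathbf I-\mathbf E_0\mathbf E_1)^{-1/2}\big]-1\le\tfrac12|\mathbb E\mathbf E_0|^2+C\big(\mathbb E|\mathbf E_0|^2\big)^2 .$$

Since $\mathbf E$ is centered, $|\mathbb E\mathbf E_0|=|\mathbb E[\mathbf E\mathbf 1_{\Omega^c}]|\le2\,\mathbb E|\mathbf E|^2$. Hence $\chi^2\le CN^{-2}$.

We apply Talagrand's inequality (B3) to the conditional law of $\mathbf T_0''$ given $\mathbf T_0'$. The mean conditional Kullback divergence is at most the joint one, which is at most $\chi^2$. We obtain a standard normal vector $\mathbf G_0$, independent of $\mathbf T_0'$, such that $\mathbb E|\mathbf T_0''-\mathbf G_0|^2\le CN^{-2}$.

The law of $(\mathbf T',\mathbf G_0)$ is within $2\mathbb P[\Omega^c]$, in total variation, of the product of its marginals. A maximal coupling given $\mathbf T'$ yields a standard normal vector $\mathbf G$, independent of $\mathbf T'$, with $\mathbb P[\mathbf G\ne\mathbf G_0]\le2\mathbb P[\Omega^c]$. So $\mathbf T''-\mathbf G=\mathbf T_0''-\mathbf G_0$ outside an event of probability at most $CN^{-4}$.

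As $\|\mathbf T''-\mathbf G\|_8\le C$, the Cauchy–Schwarz inequality gives $\|\mathbf T''-\mathbf G\|_2\le C/N$. Since $\frac13=\frac59\cdot\frac12+\frac49\cdot\frac18$, interpolation gives $\|\mathbf T''-\mathbf G\|_3\le CN^{-5/9}$. We take $\boldsymbol\xi:=\sqrt N\,\mathbf G$. □

For a cell $Q$, let $\Pi_Q$ be the orthogonal projector onto $\mathrm{Pol}$ in $\mathrm L^2(\mu_Q)$. By (T2), for every $P\in\mathrm{Pol}$ we have:

$$\|b-\Pi_Qb\|_{Q,6}\le\|b-P\|_{Q,6}+\kappa\|\Pi_Q(b-P)\|_{Q,2}\le(1+\kappa)\|b-P\|_{Q,6}.\tag{8}$$

In the next two lemmas, we fix $t$ and a cell $Q$ with $1\le N_Q\le a_Q^{-2}$. We write $N:=N_Q$, $a:=a_Q\le1$ and $h:=(b-\Pi_Qb)\mathbf 1_Q$, so that $\|h\|_{Q,6}\le Ca$. We denote by $\mathscr P^\circ$ and $\mathscr W^\circ$ the experiments $\mathscr P_t^Q$ and $\mathscr W_t^Q$ with $b$ replaced by $h$.

**Lemma 3** *We have $\Delta_H(\mathscr P^\circ,\mathscr W^\circ)^2\le C\,\Sigma_t(\{Q\})$.*

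*Proof* We couple the two experiments under the zero regression function. On the Poisson side, let $S(g):=\sum_iY_ig(X_i)$. On the Gaussian side, we construct a centered Gaussian process $Z$, linear on $\mathrm L^2(Q,\mu)$, with $\operatorname{Var}Z(g)=t\|g\|_\mu^2$.

*Construction.* Call a cell $K\subset Q$ *internal* if $N_K\ge1$, and call *leaves* the non-internal children of internal cells. By (T1), a cell has at most $\kappa$ children, each with at most a fraction $1-1/\kappa$ of its mass. There are thus finitely many internal cells, and the leaves partition $Q$.

For an internal cell $K$, consider the functions that vanish outside $K$ and coincide with an element of $\mathrm{Pol}$ on each child of $K$. As in Alpert (1993), choose an orthonormal basis $(\boldsymbol\varphi_K',\boldsymbol\varphi_K'')$ of this space in $\mathrm L^2(\mu_K)$, such that $\boldsymbol\varphi'_K$ spans $\mathrm{Pol}\cdot\mathbf 1_K$. By (T1) and (T2), Lemma 2 applies with $\nu=\mu_K$ and bounded $D$ and $\kappa_1$. It provides $\boldsymbol\xi_K\sim\mathcal N(0,N_K\mathbf I)$, independent of $S(\boldsymbol\varphi'_K)$. We realize $\boldsymbol\xi_K$ as a function of $S(\boldsymbol\varphi_K')$, $S(\boldsymbol\varphi_K'')$ and a uniform variable attached to $K$. These uniform variables are independent of each other and of the sample.

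The $\boldsymbol\xi_K$ are mutually independent. Indeed, let $K$ be minimal in a family of internal cells. Every other cell of the family either contains $K$ strictly or is disjoint from it. Its vector therefore depends on the observations in $K$ only through $S(\boldsymbol\varphi_K')$. The pair $(\boldsymbol\xi_K,S(\boldsymbol\varphi_K'))$ has independent components, and it is independent of the observations outside $K$ and of the other uniform variables. So $\boldsymbol\xi_K$ is independent of the rest of the family, and we conclude by induction.

The components of all the $\boldsymbol\varphi_K''$ are orthogonal in $\mathrm L^2(\mu)$. We can therefore set $Z(\boldsymbol\varphi_K''):=\boldsymbol\xi_K$, and complete $Z$ independently on the orthogonal complement. This coupling does not depend on $b$.

*Error of the coupling.* Telescoping the projections gives:

$$h=\sum_{K\text{ internal}}\langle\boldsymbol\beta_K,\boldsymbol\varphi_K''\rangle+g,\qquad g:=\sum_{K'\text{ leaf}}(b-\Pi_{K'}b)\mathbf 1_{K'},$$

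where $|\boldsymbol\beta_K|\le\|b-\Pi_Kb\|_{K,2}\le a_K$. Let $\vartheta:=(1-1/\kappa)^{-1}$. For each integer $j\ge0$, the cells with $\vartheta^j\le N_K<\vartheta^{j+1}$ are disjoint. The corresponding variables $\langle\boldsymbol\beta_K,S(\boldsymbol\varphi_K'')-\boldsymbol\xi_K\rangle$ are thus independent and centered. By (B2), Lemma 2 and the Cauchy–Schwarz inequality in $j$, we get:

$$\|(S-Z)(h-g)\|_3^2\le C\Bigg[\sum_{j\ge0}\vartheta^{-j/18}\Big(\sum_{\vartheta^j\le N_K<\vartheta^{j+1}}a_K^2\Big)^{1/2}\Bigg]^2\le C\sum_{K\text{ internal}}\frac{a_K^2}{N_K^{1/10}}.$$

If a leaf $K'$ has parent $K$, then $N_{K'}<1\le N_K<\kappa$, and $\|g\|_{K',6}\le Ca_K$ by (T1), (T3) and (8). Using (B1) on each leaf and then (B2), the same sum bounds $\|S(g)\|_3^2+\|Z(g)\|_3^2$, up to a constant. Hence:

$$\|S(h)-Z(h)\|_3^2\le C\,\Sigma_t(\{Q\}).\tag{9}$$

*Likelihoods.* Let $\bar h$ be $h$ clipped to $[-1,1]$. Since $Na^2\le1$, we have $N\|h\|_{Q,q}^q\le Ca^{q-2}$ for $q=2,4,6$. Also, $|h-\bar h|^2$ and $|h-\bar h|^3$ are at most $|h|^6$. By (A2) and (A3), replacing $h$ with $\bar h$ changes each experiment by at most $Ca^4$ in squared Hellinger distance. The likelihood ratios of $\bar h$ with respect to $0$ are:

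$$\Lambda:=\exp\Big(S(\bar h)-\tfrac12\sum_i\bar h(X_i)^2\Big),\qquad\Lambda':=\exp\Big(Z(\bar h)-\tfrac N2\|\bar h\|_{Q,2}^2\Big).$$

They satisfy $\mathbb E\Lambda^3=\exp\big(N\int(\mathrm e^{3\bar h^2}-1)\,\mathrm d\mu_Q\big)\le C$ and $\mathbb E\Lambda'^3=\exp(3N\|\bar h\|_{Q,2}^2)\le C$. By (B1), we also have:

$$\|S(h-\bar h)\|_3+\|Z(h-\bar h)\|_3+\Big\|\sum_i\bar h(X_i)^2-N\|\bar h\|_{Q,2}^2\Big\|_3\le Ca .$$

Hölder's inequality, (9) and $a^2\le1/N$ now give:

$$\mathbb E\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\le\|\log\Lambda-\log\Lambda'\|_3^2\,\big(\|\Lambda\|_3+\|\Lambda'\|_3\big)\le C\,\Sigma_t(\{Q\}).$$

We conclude with (A4). □

Let $\boldsymbol\varphi$ be an orthonormal basis of $\mathrm{Pol}$ in $\mathrm L^2(\mu_Q)$, and write $\Pi_Qb=\langle\boldsymbol\alpha,\boldsymbol\varphi\rangle$. Let $\mathscr G$ be the experiment $\mathcal N(\boldsymbol\alpha,\mathbf I/N)$.

**Lemma 4** *We have $\Delta_H(\mathscr P_t^Q,\mathscr G\otimes\mathscr P^\circ)^2\le C/N$.*

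*Proof* Let $\hat{\boldsymbol\alpha}$ be the least squares estimator (of minimal norm) on the basis $\boldsymbol\varphi$. Let $\mathscr D$ be the experiment made of the design and the least squares residuals. Its law depends on $b$ only through $h$.

Define $\mathbf E$ and $\Omega$ as in the proof of Lemma 2, and let $\mathbf v:=\sum_i\boldsymbol\varphi(X_i)h(X_i)$. As $h$ is orthogonal to $\mathrm{Pol}$, we have $\mathbb E|\mathbf v|^2=N\int|\boldsymbol\varphi|^2h^2\,\mathrm d\mu_Q\le CNa^2\le C$. Given a design in $\Omega$, the estimator is independent of the residuals, with law:

$$\mathcal N\big(\boldsymbol\alpha+N^{-1}(\mathbf I+\mathbf E)^{-1}\mathbf v,\ N^{-1}(\mathbf I+\mathbf E)^{-1}\big).$$

By (A2), its squared Hellinger distance to $\mathcal N(\boldsymbol\alpha,\mathbf I/N)$ is at most $C(|\mathbf E|^2+|\mathbf v|^2/N)$. This bound holds trivially outside $\Omega$, and its expectation is at most $C/N$ by (7).

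The data determine the design, the estimator and the residuals, and can be recovered from them. Therefore $\Delta_H(\mathscr P_t^Q,\mathscr G\otimes\mathscr D)^2\le C/N$. The same argument with $\boldsymbol\alpha=0$ gives $\Delta_H(\mathscr P^\circ,\mathscr D)^2\le C/N$, and the triangle inequality ends the proof. □

*Proof (Proposition 1)* We may assume that $\Sigma\le1$, so that $N_Q\ge1$ for every cell of the two partitions. The experiment $\mathscr W_t^Q$ is exactly equivalent to $\mathscr G\otimes\mathscr W^\circ$. Lemmas 3 and 4 and the product inequality (A1) yield:

$$\Delta(\mathscr P_t,\mathscr M_t^U)^2\le C\Sigma,\qquad t\in\{t_-,t_+\}.\tag{10}$$

Next, we compare $\mathscr M_t^U$ and $\mathscr M_{t'}^U$ for $t,t'\in[t_-,t_+]$. Let $\mathscr B$ be the $t_+$-partition. The Cauchy–Schwarz inequality gives $\operatorname{Card}(\mathscr B)^2\le\sum N_Q\sum N_Q^{-1}\le t_+$. Choose a basis of $\mathrm L^2(U,\mu)$ whose first elements span the piecewise polynomials on $\mathscr B$. The other coefficients of $b$ have a sum of squares at most $\sum_{Q\in\mathscr B}\mu(Q)a_Q^2\le\operatorname{Card}(\mathscr B)/t_+$.

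To pass from $\mathscr W_t^U$ to $\mathscr W_{t'}^U$, keep the first coordinates and multiply the others by $\sqrt{t/t'}$. The former have the right mean, and the latter the right variance. By (A2), the squared Hellinger error is at most $C(t/t'-1)^2\operatorname{Card}(\mathscr B)\le Cn^{-1/6}$. On $U^c$, we keep the observations, and (A3) bounds the squared error by $(\sqrt t-\sqrt{t'})^2\mu(U^c)$. Thus:

$$\Delta(\mathscr M_t^U,\mathscr M_{t'}^U)^2\le C\big(n^{-1/6}+n^{1/3}\mu(U^c)\big).\tag{11}$$

Finally, by discarding observations and using Chebyshev's inequality for the Poisson sample size, both $\delta(\mathscr R_n,\mathscr P_{t_-})$ and $\delta(\mathscr P_{t_+},\mathscr R_n)$ are at most $Cn^{-1/3}$. We conclude by applying (10) and (11) along the two chains:

$$\mathscr R_n\to\mathscr P_{t_-}\to\mathscr M^U_{t_-}\to\mathscr M^U_n,\qquad\mathscr M^U_n\to\mathscr M^U_{t_+}\to\mathscr P_{t_+}\to\mathscr R_n.\qquad\square$$

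### 7.3 Proofs of Theorems 2 and 3

Assumption A holds throughout this subsection. Enlarging the exceptional compact set and setting $\lambda=1$ on it, we may assume that $\lambda\ge1$. The function $\lambda$ is locally bounded, since $V$ is locally Lipschitz. Comparing overlapping balls, we get for every fixed $R$:

$$\lambda(y)\asymp\lambda(x)\quad\text{and}\quad|V(x)-V(y)|\le C\lambda(x)|x-y|\qquad\text{if }|x-y|\le R.\tag{12}$$

Moreover, $V$ tends to $+\infty$ at infinity. Indeed, for large $|x|$, we have $V\le V(x)$ on the ball with center $x-r_0\mathbf u(x)/2$ and radius $r_0/(2\kappa_0)$. Hence $\mathrm e^{-V(x)}\le C\mu(B(x,r_0))$, which tends to $0$.

We now build the tree. Tile $\mathbb R^p$ by half-open unit cubes, and divide the cube with center $z$ into $\lceil\lambda(z)\rceil^p$ equal cubes, called *boxes*. A box $W$ has a center $x_W$ and a side $\ell_W\le1$. By (12), $\ell_W\asymp1/\lambda$ on $W$, and the oscillation of $V$ on $W$ is at most a constant $C_1$.

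If $|x_W|$ is larger than a sufficiently large constant, let $\pi(W)$ be the box that contains the point $x_W-(C_1+1)\mathbf u(x_W)/\lambda(x_W)$. Assumption A gives:

$$1\le V(x_W)-V(x_{\pi(W)})\le C,\qquad|x_W-x_{\pi(W)}|\le C\ell_W,\qquad\ell_{\pi(W)}\asymp\ell_W.\tag{13}$$

The finitely many other boxes are called *central*. As $V$ is bounded from below, iterating $\pi$ always leads to a central box. Let $W^+$ be the union of $W$ and of all the boxes whose orbit under $\pi$ passes through $W$.

The roots of the tree are the sets $W^+$ with $W$ central. If $W^+\ne W$, the children of $W^+$ are $W$ and the sets $W_1^+$ with $\pi(W_1)=W$. Each box is then subdivided dyadically. We attach a center $x_Q$ and a scale $\ell_Q$ to every cell: these are the center and side of $Q$ if $Q$ is a dyadic subcube of a box, and those of $W$ if $Q=W^+$.

**Lemma 5** *This tree is $\kappa$-regular for some $\kappa$, with amplitudes $a_Q=C_2\ell_Q^s$ for some constant $C_2$. Moreover, $\mu(Q)\asymp\mathrm e^{-V(x_Q)}\ell_Q^p$, and a cell and its children have comparable amplitudes.*

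*Proof* Every cell $Q$ contains the cube with center $x_Q$ and side $\ell_Q$, on which $f\asymp\mathrm e^{-V(x_Q)}$. We claim that:

$$f(x)\le C\mathrm e^{-V(x_Q)}\exp\Big(-c\sqrt{|x-x_Q|/\ell_Q}\Big),\qquad x\in Q.\tag{14}$$

Only the case $Q=W^+$ needs a proof. Let $x\in W_j$, where $W_0=W$ and $\pi(W_{i+1})=W_i$. By (13), $V(x)\ge V(x_W)+j-C_1$.

The path $x_{W_0},\dots,x_{W_j},x$ has $j+1$ steps. Each step has length at most $C$, and at most $C\ell_W$ if it starts in $B(x_W,1)$. With $r:=|x-x_W|$, we thus have $j+1\ge cr$ and $j+1\ge c(r\wedge1)/\ell_W$. If $r\ge1$, we multiply these two bounds. If $r<1$, we multiply the second one by $j+1\ge1$. In both cases $(j+1)^2\ge cr/\ell_W$, which proves (14).

It follows that $\mu(Q)\asymp\mathrm e^{-V(x_Q)}\ell_Q^p$. Together with (13), this gives (T1) and the comparability of the scales of a cell and its children.

In the variable $y=(x-x_Q)/\ell_Q$, the density of $\mu_Q$ is at least $c$ on a fixed cube, and at most $C\mathrm e^{-c\sqrt{|y|}}$ everywhere. The equivalence of norms on $\mathrm{Pol}$ gives (T2). The Taylor polynomial $P$ of $b$ at $x_Q$ satisfies $|b(x)-P(x)|\le C|x-x_Q|^s$, which gives (T3). □

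The costs involve several level sets, which the next lemma compares. For $\beta\in\mathbb R$ and $q\ge0$, let:

$$V_q:=V+q\log\lambda,\qquad I_\beta(v):=\int_{\{v\le V\le v+1\}}\lambda^\beta\,\mathrm dx,\qquad v\ge\min V.$$

Since $|\nabla V|\asymp\lambda$ a.e. outside a compact set, we have $J_n\asymp I_{p-2s}(\log n)$.

**Lemma 6** *Fix $\beta\in\mathbb R$, $q\ge0$ and $\epsilon>0$. With constants depending on these parameters, we have:*

1. *$I_\beta(v')\le C\mathrm e^{\epsilon|v-v'|}I_\beta(v)$ for all $v,v'\ge\min V$;*
2. *$\int\lambda^\beta\mathrm e^{-\epsilon|V_q-v|}\,\mathrm dx\le CI_\beta(v)$ for large $v$;*
3. *there exists $M$ such that $\int_{\{|V_q-v|\le M\}}\lambda^\beta\,\mathrm dx\ge cI_\beta(v)$ for large $v$.*

*Proof* Cover $\mathbb R^p$ by balls $B_z:=B(z,r_0/4)$ such that the balls $B_z^*:=B(z,r_0)$ have bounded overlap. Fix $M\ge1$. We claim that for large $|z|$ and for $|w-w'|\le r_0\lambda(z)/4$:

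$$\operatorname{Leb}\big(B_z\cap\{|V-w'|\le M\}\big)\le2M\kappa_0\operatorname{Leb}\big(B_z^*\cap\{w\le V\le w+1\}\big).\tag{15}$$

Indeed, along each line parallel to $\mathbf u(z)$, the function $V$ increases in $B_z^*$ with slope between $\lambda(z)$ and $\kappa_0\lambda(z)$. The line meets the left-hand set in length at most $2M/\lambda(z)$. If it meets this set at a point $y$, and if $r_0\lambda(z)/4\ge M+1$, then $V$ takes all the values in $[w,w+1]$ on the line within distance $r_0/2$ of $y$. The line then meets the right-hand set in length at least $1/(\kappa_0\lambda(z))$. Fubini's theorem gives (15).

On $B_z^*$, we have $\lambda\asymp\lambda(z)$ and $V_q=V+q\log\lambda(z)+O(1)$. High level sets of $V$ and $V_q$ only meet balls for which $\lambda(z)$ is large. We multiply (15) by $\lambda(z)^\beta$ and sum over $z$, for three choices of levels.

First take $(w,w')=(v,v')$ and $M=1$. We obtain a constant $C_3$ such that, for every $A>0$, the inequality $I_\beta(v')\le C_3I_\beta(v)$ holds whenever $|v-v'|\le A$ and $v$ is larger than a number depending on $A$. Choose $A$ with $C_3\le\mathrm e^{\epsilon A}$ and iterate. Since $I_\beta$ is bounded from above and away from $0$ on compact subsets of $[\min V,\infty)$, we obtain item 1.

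Next take $(w,w')=(v,v-q\log\lambda(z))$ and $M$ large enough. This gives $\int_{\{|V_q-v|\le1\}}\lambda^\beta\le CI_\beta(v)$ for $v\ge v_1$, say. Split the integral of item 2 over the bounded set $\{V_q\le v_1\}$ and the bands $\{|V_q-m|\le1\}$, for integers $m\ge v_1$. The integral is at most $C\mathrm e^{-\epsilon v}+C\sum_m\mathrm e^{-\epsilon|m-v|}I_\beta(m)$. Item 1, applied with $\epsilon/2$, gives item 2.

Finally, the choice $(w,w')=(v-q\log\lambda(z),v)$ gives item 3. □

*Proof (Theorem 2)* **Lower bound.** On the set $\{|V_p-\log n|\le M\}$, we have $nf\asymp\lambda^p$, and therefore $r_n\ge c/\lambda$ by (12). Item 3 of Lemma 6 yields:

$$\Gamma_n^2\ge c\int_{\{|V_p-\log n|\le M\}}\lambda^{p-2s}\,\mathrm dx\ge cJ_n.\tag{16}$$

By Theorem 1, $\Delta_n^2\ge c(1\wedge J_n)$, and $\Delta_n\to1$ if $J_n\to\infty$.

**Upper bound.** Let $s>p/2$, let $t\in\{t_-,t_+\}$, and set $\epsilon:=\frac1{10}\wedge\frac{2s-p}{2s+p}$. Along each branch of the tree, stop at the first cell with $N_Qa_Q^2\le1$. Amplitudes are bounded and masses decrease geometrically, so we obtain a $t$-partition $\mathscr B$ of $\mathbb R^p$. For large $n$ it contains no root. Comparing each cell with its parent, Lemma 5 gives $N_Qa_Q^2\asymp1$ for all $Q\in\mathscr B$.

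Fix a box $W$ and let $y_W:=N_Wa_W^2$. Its $2^{jp}$ dyadic subcubes of generation $j$ satisfy $N_Q\asymp2^{-jp}N_W$ and $a_Q=2^{-js}a_W$. The cell $W^+$ satisfies the same relations with $j=0$, and we count it with this generation.

Such a cell can belong to $\mathscr B$ only if $2^{j(2s+p)}\asymp y_W$. This leaves boundedly many values of $j$ and forces $y_W\ge c$. The contribution of these cells to $\sum_{Q\in\mathscr B}1/N_Q$ is therefore at most:

$$Ca_W^2\,y_W^{-(2s-p)/(2s+p)}\mathbf 1_{y_W\ge c}\le Ca_W^2\,y_W^{-\epsilon}\,\mathbf 1_{y_W\ge c}.\tag{17}$$

Since $p\epsilon<2s-p$, the contribution of all generations to the second part of (3) is at most:

$$Ca_W^2N_W^{-\epsilon}\,\mathbf 1_{N_W\ge c}\sum_{j\ge0}2^{j(p-2s+p\epsilon)}\le Ca_W^2N_W^{-\epsilon}\,\mathbf 1_{N_W\ge c}.\tag{18}$$

On $W$, we have $N_W\asymp t\mathrm e^{-V_p}$ and $y_W\asymp t\mathrm e^{-V_{p+2s}}$. Also, $a_W^2\asymp\int_W\lambda^{p-2s}\,\mathrm dx$. Summing (17) and (18) over the boxes and using items 1 and 2 of Lemma 6, we obtain:

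$$\Sigma_t(\mathscr B)\le C\sum_{q\in\{p,\,p+2s\}}\int\lambda^{p-2s}\,\mathrm e^{-\epsilon|V_q-\log t|}\,\mathrm dx\le CJ_n.$$

Item 1 also shows that $J_n=n^{o(1)}$, so that $n^{-1/6}\le CJ_n$. Proposition 1 with $U=\mathbb R^p$ gives $\Delta_n^2\le CJ_n$, and $\Delta_n\le1$ always holds.

**Equivalences.** Statement (i) implies (ii) by Theorem 1. The density is bounded, so $\Gamma_n^2\ge cn^{1-2s/p}$. Together with (16), this shows that (ii) implies (iii). The upper bound shows that (iii) implies (i). □

*Proof (Theorem 3)* We may assume that $\eta\le1/2$. Let $U_n$ be the union of the finitely many boxes satisfying $n\mu(W)a_W^2\ge n^{\eta/2}$. Set $q:=p+2s$ and $v:=(1-\eta/2)\log n$. Then $U_n^c\subset\{V_q\ge v-C\}$ and $f\asymp\lambda^q\mathrm e^{-V_q}$, so Lemma 6 gives:

$$n\mu(U_n^c)\le Cn\mathrm e^{-v}\int\lambda^q\mathrm e^{-|V_q-v|}\,\mathrm dx\le Cn^{\eta/2}I_q(v)=n^{\eta/2+o(1)}.$$

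Let $t\in\{t_-,t_+\}$. For large $n$, every box $W\subset U_n$ satisfies $y_W\ge n^{\eta/2}/2>1$. Subdivide it dyadically until $N_Qa_Q^2\le1$. The bounds (17) and (18) still apply, and $N_W\ge cy_W$. The cost of the resulting partition of $U_n$ is thus at most:

$$C\sum_{W\subset U_n}a_W^2\,y_W^{-\epsilon}\le Cn^{-\eta\epsilon/4}\sum_{W\subset U_n}a_W^2\,y_W^{-\epsilon/2}\le Cn^{-\eta\epsilon/4}J_n,$$

by Lemma 6. Since $J_n=n^{o(1)}$, Proposition 1 ends the proof. □

### 7.4 Proof of Corollary 2

Under (4), Assumption A holds with $\mathbf u(x)=x/|x|$ and $\lambda(x)=c|x|^{\gamma-1}$. Let $R:=(\log n)^{1/\gamma}$. On every ray, the set $\{\log n\le V\le\log n+1\}$ is an interval of length $\asymp R^{1-\gamma}$, located at distance $\asymp R$ from the origin. Hence:

$$J_n\asymp R^{(\gamma-1)(p-2s)}\,R^{p-1}\,R^{1-\gamma}=(\log n)^{-2(1-1/\gamma)(s-s_\gamma)}.$$

The criterion and the rate follow from Theorem 2. If $s<\max(p/2,s_\gamma)$, then $\Gamma_n^2\ge c\,(n^{1-2s/p}\vee J_n)\to\infty$, and $\Delta_n\to1$ by Theorem 1. □

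## A Comparison of experiments

Let $H^2(P,P'):=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. We define $\Delta_H$ in the same way as $\Delta$, with $H$ in place of $\mathrm{TV}$. All our sample spaces are standard Borel. The following facts are classical, see Le Cam (1986), Nussbaum (1996) and Reiß (2008).

**(A1)** We have $\Delta\le\Delta_H$, and $\Delta_H$ satisfies the triangle inequality. Moreover, $\Delta_H(\bigotimes_j\mathscr E_j,\bigotimes_j\mathscr E'_j)^2\le\sum_j\Delta_H(\mathscr E_j,\mathscr E_j')^2$.

**(A2)** In any dimension, $H^2(\mathcal N(\mathbf m,\mathbf I),\mathcal N(0,\mathbf I))\le|\mathbf m|^2/4$ and $H^2(\mathcal N(0,\mathbf A),\mathcal N(0,\mathbf I))\le2|\mathbf A-\mathbf I|^2$.

**(A3)** The squared Hellinger distance between Poisson processes with finite intensity measures $\nu$ and $\nu'$ is at most $\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$.

**(A4)** Let $\mathscr E=(\Lambda_b\cdot P_0)$ and $\mathscr E'=(\Lambda'_b\cdot P'_0)$. Under any coupling of $P_0$ and $P_0'$, we have $\Delta_H(\mathscr E,\mathscr E')^2\le\sup_b\mathbb E(\sqrt{\Lambda_b}-\sqrt{\Lambda_b'})^2$. The kernels are the two conditional distributions of the coupling.

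## B Moment and transport inequalities

**(B1)** (Rosenthal) If $\mathcal X$ is a Poisson process with finite intensity measure $\nu$ and $q\ge2$, then:
$$\Big\|\sum_{x\in\mathcal X}g(x)-\int g\,\mathrm d\nu\Big\|_q\le C_q\big(\|g\|_{\mathrm L^2(\nu)}+\|g\|_{\mathrm L^q(\nu)}\big).$$

**(B2)** (Marcinkiewicz–Zygmund) Independent centered variables satisfy $\|\sum_j\xi_j\|_3^2\le C\sum_j\|\xi_j\|_3^2$.

**(B3)** (Talagrand 1996) Any distribution $P$ on $\mathbb R^D$ can be coupled with $\mathcal N(0,\mathbf I)$ so that the mean squared distance is at most $2\,\mathrm{KL}(P\,\|\,\mathcal N(0,\mathbf I))$. The coupling can be chosen measurably in $P$ (Villani 2009, Corollary 5.22).

**(B4)** (Efron–Stein) If $F$ is a function of independent variables $X_1,\dots,X_n$, and if $F_i$ is a function of the same variables except $X_i$, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

## References

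Alpert BK (1993) A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* 24(1):246–262

Bobkov SG, Chistyakov GP, Götze F (2013) Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *The Annals of Probability* 41(4):2479–2512

Brown LD, Low MG (1996) Asymptotic equivalence of nonparametric regression and white noise. *The Annals of Statistics* 24(6):2384–2398

Brown LD, Zhang CH (1998) Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *The Annals of Statistics* 26(1):279–287

Brown LD, Cai TT, Low MG, Zhang CH (2002) Asymptotic equivalence theory for nonparametric regression with random design. *The Annals of Statistics* 30(3):688–707

Comte F, Genon-Catalot V (2020) Regression function estimation as a partly inverse problem. *Annals of the Institute of Statistical Mathematics* 72(4):1023–1054

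Dussap F (2023) Nonparametric multiple regression by projection on non-compactly supported bases. *Annals of the Institute of Statistical Mathematics* 75:731–771

Grama I, Nussbaum M (2002) Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics* 11(1):1–36

Jirak M, Meister A, Rohde A (2026) Asymptotic equivalence for nonparametric additive regression. *ArXiv*:2602.10274

Komlós J, Major P, Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32:111–131

Kroll M (2025) Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. *ArXiv*:2508.21656

Le Cam L (1986) *Asymptotic Methods in Statistical Decision Theory*. Springer, New York

Meister A (2011) Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics* 39(3):1471–1495

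Nussbaum M (1996) Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics* 24(6):2399–2430

Ray K, Schmidt-Hieber J (2018) The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning* 1(2):101–170

Ray K, Schmidt-Hieber J (2019) Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 55(4):2195–2208

Reiß M (2008) Asymptotic equivalence for nonparametric regression with multivariate and random design. *The Annals of Statistics* 36(4):1957–1982

Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6(3):587–600

Villani C (2009) *Optimal Transport: Old and New*. Springer, Berlin
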